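# Calibrating Prediction Intervals: Limits of Selection and Gains from Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the safety margin can be when a prediction interval is chosen on validation data. Chen et al. (2021) choose among $m$ candidates with a margin of about $g/\sqrt n$. Here $n$ is the validation size, and $g$ is the expected maximum of a Gaussian vector with the covariance of the coverage indicators. We prove two results on how far this can be improved. First, for every family whose widths and coverages are ordered alike, any procedure that returns a candidate must concede at least $(0.3g-C)/\sqrt n$ in coverage. Second, a procedure that splices candidates across the feature space can do better by an unbounded factor, even when the outcome is uniform and every candidate is optimal. In that setting the largest possible factor is of exact order $\log\log m$. Both results hold for all $n\ge\log^7m$.

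## 1 Introduction

A prediction interval (PI) should be short and should contain the outcome with a prescribed probability. In practice one trains many candidate PIs and compares them on held-out data. The shortest candidate that appears to reach the target tends to have an overestimated coverage, so the comparison needs a safety margin. An unnecessarily large margin discards good candidates.

Chen, Huang, Lam, Qian and Zhang (2021) set the margin by a quantile of a Gaussian maximum. This controls the errors of all candidates at all target levels, and it adapts to their correlation. However, a calibration procedure has to be right only about the intervals it returns. A tight central limit theorem therefore does not show that the margin is necessary. Neither does a worst-case bound of order $\sqrt{\log m/n}$, which says nothing about a given correlated family. We study the question family by family and find that the answer depends on what the procedure may return.

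**Lower Bound for Selection.** Among procedures that return one of the candidates, the Gaussian margin can be improved by a factor of at most $\varphi^{5/2}\approx3.33$, where $\varphi$ is the golden ratio, up to an additive $O(n^{-1/2})$. This holds for every dependence structure among the candidates, including singular ones. An example shows that an improvement by a factor of $2.34$ does occur.

**Exact Order of the Gain from Splicing.** A *splice* uses different candidates at different feature values. We construct candidates of equal width for which every selection procedure concedes order $(\log\log m)^{3/2}/\sqrt n$, whereas a splicing procedure concedes only $O((\log\log m)^{1/2}/\sqrt n)$. A matching lower bound shows that, for a uniform outcome, no family and no procedure allows a larger order of improvement. For the largest $m$ that we allow, the factor is of order $\log n$.

## 2 Related Work

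We discuss the two closest lines of work and then credit our tools.

**Validation with Safety Margins.** The Gaussian supremum validator was introduced by Lam and Qian (2019), who also give a univariate validator under additional regularity assumptions. Chen et al. (2021) develop the former for PIs. Their Theorems 5.1 and F.1 guarantee coverage, and their Theorem E.1 compares the selected width with that of candidates exceeding the target by order $\sqrt{\log m/n}$. Le Bars and Humbert (2025) give related upper bounds for conformal regression. Su (2027) determines how closely simultaneous confidence intervals can approach their Gaussian benchmark, a task that requires covering every mean. Cieślak and Czyżewski (2026) give minimax bounds for testing whether a feasible rule exists, a task that does not require producing one. Joo (2025) studies minimax-regret selection among a fixed number of Gaussian populations. We know of no earlier lower bound for PI calibration that matches the Gaussian margin of each given family.

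**Proper and Improper Learning.** Leaving the candidate class is a standard device in aggregation. Audibert (2007) and Bousquet and Zhivotovskiy (2019) gain accuracy on the region where good models disagree, and our procedure shares this idea. Hanneke, Larsen and Zhivotovskiy (2024) separate proper from improper classification when the best error $\tau$ is small, by a factor $\sqrt{\log(1/\tau)}$. Our separation occurs at a constant noise level and with an almost known feature distribution.

**Other Tools.** The selection bound uses the Dirichlet process (Ferguson, 1973; Sethuraman, 1994) and the shrinkage effect known as the optimizer's curse (Smith and Winkler, 2006). Its Gaussian approximation is the usual smooth-maximum argument (Chatterjee, 2005; Chernozhukov et al., 2013). The bound for unrestricted procedures combines chaining with the local Fano method (see Yang and Barron, 1999). Our main example uses the random-coding argument from list decoding (Elias, 1957).

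## 3 Calibration as a Local Minimax Problem

We observe $n$ i.i.d. copies of $(X,Y)\sim P$. The candidates $\mathrm{PI}_j(x)=[L_j(x),L_j(x)+W_j]$, $j=1,\dots,m$, are fixed in advance. We take the widths $W_j$ to be constants so that only coverage has to be estimated.

The *hit set* of $\mathrm{PI}_j$ is $A_j=\{(x,y):y\in \mathrm{PI}_j(x)\}$, and its coverage is $P(A_j)$. We call $(1_{A_1},\dots,1_{A_m})$ the *hit vector* and its level sets *cells*. Throughout, $m\ge16$ and $n\ge\log^7m$. This includes the range in which the approximation error of Chen et al. is small. The letters $c,C,C'$ denote positive universal constants that may change between occurrences.

**Definition 3.1.** A *calibration procedure*, possibly randomized, either returns a PI or abstains at each level $\ell\in\{0,1/n,\dots,1\}$. It is a *selection procedure* if it returns only candidates. It has *slack* $\epsilon$ at $P$ if, with probability at least $3/4$, the following hold at every level:

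1. (Feasibility.) The returned PI, if any, has coverage at least $\ell$.
2. (Optimality.) For every $j$ with $P(A_j)\ge\ell+\epsilon$, a PI of expected width at most $W_j$ is returned.

Fix a reference law $P_0$, let $\Sigma_0$ be the covariance of the hit vector under $P_0$, and put
$$g=\mathbb E\max_jZ_j,\qquad Z\sim N(0,\Sigma_0).$$
Note that $g\le\sqrt{\log m}\le\sqrt n$. Let $\mathcal N$ consist of the laws $P$ such that $dP/dP_0$ is constant on cells and
$$|P(B)-P_0(B)|\le r:=100\log m/\sqrt n$$
whenever $B$ is a cell or has the form $A_i\cap A_j$.

Let $\epsilon_{\rm all}$ be the infimum of the slacks that a single procedure attains throughout $\mathcal N$. Define $\epsilon_{\rm sel}$ in the same way for selection procedures. In both cases the procedure may know $P_0$.

Our benchmark is Algorithm 2 of Chen et al. at confidence $0.9$. It computes the $0.9$-quantile $\hat q$ of the maximum of a centered Gaussian vector with the sample covariance of the hit vector. At level $\ell$ it returns the shortest candidate whose empirical coverage is at least $\ell+\hat q/\sqrt n$.

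**Proposition 3.2 (The Gaussian margin).** *For every $P\in\mathcal N$, we have $|\hat q-g|\le C$ with probability at least $0.99$. If $\hat q$ is increased by a universal constant, the benchmark has slack $(2g+C)/\sqrt n$ throughout $\mathcal N$. For candidates of equal width it has slack $(g+C)/\sqrt n$.*

**Signed Candidates.** Both of our examples have the following form. Let the feature space $\mathcal X$ be finite, fix $\alpha\in(0,1/2]$, and set $I_+=[\alpha,1]$ and $I_-=[0,1-\alpha]$. A function $t:\mathcal X\to\{\pm1\}$ defines the PI $x\mapsto I_{t(x)}$, of width $1-\alpha$.

Give an observation the *label* $+1$ if $Y\in I_+\setminus I_-$, the label $-1$ if $Y\in I_-\setminus I_+$, and a fair random sign otherwise. Let $p_x=P(X=x)$, and let $\eta_x$ be the mean label at $x$. The coverage of $t$ is
$$\mathrm{CR}(t)=c_P+\tfrac12\sum_xp_x\eta_xt(x),\tag{3.1}$$
where $c_P$ does not depend on $t$.

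Suppose that under $P_0$ the outcome is uniform on $[0,1]$ and independent of $X$. Then, with independent standard normals $G_x$,
$$g=\sqrt{\alpha/2}\;\mathbb E\max_t\sum_x\sqrt{P_0(X=x)}\,t(x)G_x.\tag{3.2}$$
Indeed, the two Gaussian vectors have the same variances of differences, and these determine the expected maximum.

## 4 Optimality of the Gaussian Margin for Selection

A candidate that is clearly inferior to another can inflate $g$ without making calibration harder. The next assumption excludes this.

**Assumption 1.** If $W_i\le W_j$, then $P_0(A_i)\le P_0(A_j)$.

**Theorem 4.1 (Lower bound for selection).** *Under Assumption 1, with $\varphi=(1+\sqrt5)/2$,*
$$\sqrt n\,\epsilon_{\rm sel}\ge\varphi^{-5/2}g-C.$$

Together with Proposition 3.2, this gives $1+\sqrt n\,\epsilon_{\rm sel}\asymp1+g$ for every such family. The proof uses only that the $W_j$ are fixed numbers. It therefore also covers variable-width candidates ranked by fixed scores, such as their training widths.

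The constant arises as follows. Draw $P$ from a Dirichlet prior centered at $P_0$ with concentration $\gamma$. The largest gain in coverage over $P_0$ is about $g/\sqrt\gamma$. The largest posterior expected gain is smaller by the factor $\sqrt{n/(\gamma+n)}$, whatever the covariance. The difference is maximized at $\gamma=\varphi n$.

The constant $\varphi^{-5/2}=0.3002\ldots$ cannot be increased by much.

**Proposition 4.2 (A constant-factor improvement).** *There are families satisfying Assumption 1, with $g$ arbitrarily large, for which $\limsup_{n\to\infty}\sqrt n\,\epsilon_{\rm sel}\le0.427\,g$.*

## 5 Calibration Beyond Selection

If the candidates are far from optimal under $P_0$, an unrestricted procedure can ignore them and beat them all. We therefore consider a reference law under which every candidate is a shortest prediction set for its own coverage.

**Assumption 2.** Under $P_0$, $Y$ is uniform on $[0,1]$ and independent of $X$. All candidates lie in $[0,1]$, and $W_j\in[a,1-a]$ for some $a>0$.

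Here $P_0(A_j)=W_j$, so Assumption 1 holds. The law of $X$ and the locations of the candidates are arbitrary.

**Theorem 5.1 (Lower bound for all procedures).** *Under Assumption 2,*
$$\sqrt n\,\epsilon_{\rm all}\ge\frac{c\,a\,g}{\log\log m}-2.$$
*This remains true for procedures that return arbitrary measurable prediction sets.*

Our main result shows that the denominator is necessary.

**Theorem 5.2 (The gain from splicing).** *Let $\alpha\in(0,1/2]$. For every sufficiently large $m$, there are a law $P_0$ and $m$ candidates of width $1-\alpha$, satisfying Assumption 2 with $a=\alpha$, such that*
$$g\ge c\sqrt\alpha\,(\log\log m)^{3/2}\qquad\text{and}\qquad\sqrt n\,\epsilon_{\rm all}\le C(\log\log m)^{1/2}\quad\text{for all }n\ge\log^7m.$$
*The second bound is attained by Algorithm 1, which returns splices. It has this slack at every $P$ with $\max_x|P(X=x)-P_0(X=x)|\le3r$, whatever the conditional law of $Y$. Its outputs are feasible with probability at least $0.99$ at every $P$.*

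For fixed $a\le1/2$, the supremum of $g/(1+\sqrt n\,\epsilon_{\rm all})$ under Assumption 2 is thus of exact order $\log\log m$. By Proposition 3.2 and Theorem 4.1, the same holds for $(1+\sqrt n\,\epsilon_{\rm sel})/(1+\sqrt n\,\epsilon_{\rm all})$. We now describe the example.

**Feature Space.** Fix a large integer $T$ and let $d_k=T\cdot128^k$. The feature space has disjoint layers $\mathcal X_1,\dots,\mathcal X_T$. Layer $k$ has $N_k=2^{k-1}d_k$ points, each of $P_0$-mass $\omega_k=H^2/d_k^2$. The normalizing constant satisfies $126T\le H^2\le128T$.

**Candidates.** Take a rooted tree of depth $T$ in which each node of depth $i-1$ has $16^{d_i}$ children. There are at most $e^{3d_i}$ nodes of depth $i$. Each node $u$ carries a function $t_u:\mathcal X\to\{-1,0,1\}$. A point $x$ is *open* at $u$ if $t_u(x)=0$, and all points are open at the root.

A node $u$ of depth $i$ copies the nonzero values of its parent $u^-$. It treats the parent's open points as follows, independently over nodes and points:

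- A point of layer $i$ receives a fair sign.
- A point of layer $k>i$ stays open with probability $1/2$, and otherwise receives a fair sign.

Leaves have no open points, and they are our signed candidates. Let $R_k(u)$ be the set of points of layer $k$ that are open at $u$. Define
$$f_u=t_u-t_{u^-},\qquad h_u=1_{\{t_u=0\}}-\tfrac121_{\{t_{u^-}=0\}},$$
$$\langle f,\sigma\rangle_k=\sum_{x\in\mathcal X_k}f(x)\sigma_x,\qquad\theta_{ik}=4d_k8^{i-k}.$$
We fix a realization with the following properties.

**Lemma 5.3.** *For large $T$, the following hold together with positive probability.*

*(a) If $u$ has depth $i<k$, then $2^{k-i-2}d_k\le|R_k(u)|\le2^{k-i}d_k$.*

*(b) If $u$ has depth $k-1$, every sign pattern on $R_k(u)$ is realized by a child of $u$. Also, every point takes both signs among the candidates.*

*(c) For all $1\le i<k\le T$ and all $\sigma\in\{\pm1\}^{\mathcal X}$, fewer than $N_k$ nodes $u$ of depth $i$ satisfy $\langle f_u,\sigma\rangle_k>\theta_{ik}$. The same holds with $h_u$ in place of $f_u$.*

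> **Algorithm 1: Calibration by Splicing**
>
> **Input:** The tree and $n$ observations.
>
> **Procedure:**
>
> **1.** Let $n_k$ be the largest odd integer not exceeding $n\omega_k/20$. Using the first $\lfloor n/2\rfloor$ observations, let $\sigma_x$ be the majority of the first $n_k$ labels at $x\in\mathcal X_k$, and let $\sigma'_x$ be the majority of the next $n_k$. If some point has too few labels, abstain at all levels.
>
> **2.** List the root. Also list each node $u$ of depth $i\ge1$ such that, for some $k>i$, either $\langle f_u,\sigma\rangle_k>\theta_{ik}$ or $\langle h_u,\sigma\sigma'\rangle_k>\theta_{ik}$.
>
> **3.** For each listed $u$, let $\hat t_u$ equal $\sigma$ on the open points of $u$ and $t_u$ elsewhere.
>
> **4.** On the remaining observations, find the listed $\hat t_u$ with the highest empirical coverage $\hat c$.
>
> **Output:** This PI at all levels $\ell\le\hat c-\epsilon_1$, where $\epsilon_1=\sqrt{\log(200T^2N_T)/n}$. Abstain at the other levels.

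Each layer contributes order $\sqrt\alpha\,H$ to $g$, and a selection procedure pays for all $T$ layers. Algorithm 1 pays for a bounded number of them, for the following reason.

By (c), its list is short. Consider the deepest listed node on the path to the best candidate. Below that node, the share of the signal on the path's open points roughly halves at each step. The best candidate can therefore gain much in a distant layer only if that layer carries far more signal off the path. The majority votes collect this signal and make up the difference.

## 6 Conclusion

The Gaussian margin of Chen et al. is within a constant factor of optimal for selection, on every family satisfying Assumption 1. Under Assumption 2, leaving the family improves it by at most order $\log\log m$, and this order is attained. We have not determined the best constant in Theorem 4.1, which lies between $0.300$ and $0.427$. Our example is designed to be extremal, and we do not know whether trained candidates allow comparable gains.

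## A Technical Proofs

We write $P_n$ for the empirical law and $g(\Sigma)$ for the expected maximum of $N(0,\Sigma)$. A procedure *succeeds* when both conditions of Definition 3.1 hold at all levels.

### A.1 Proofs for Results in Section 3

**Lemma A.1.** *Let $b_1,b_2,\dots$ be i.i.d. in $\{0,1\}^m$ with covariance $\Sigma$, and let $\zeta_i=b_i-\mathbb Eb_i$. Let $v$ be an independent random probability vector such that*
$$\bar v^2:=\mathbb E\|v\|_2^2\in[c/n,C/n],\qquad\operatorname{Var}\|v\|_2^2\le C/n^3,\qquad\mathbb E\|v\|_3^3\le C/n^2.$$
*Then $M=\max_j\sum_iv_i\zeta_{ij}$ satisfies $\mathbb E|M-\bar vg(\Sigma)|\le C'/\sqrt n$. The same holds with $-\zeta_i$ in place of $\zeta_i$.*

*Proof.* Condition on $v$. The function $F(z)=\lambda^{-1}\log\sum_je^{\lambda z_j}$ is within $\lambda^{-1}\log m$ of $\max_jz_j$. Its third derivative in a direction $y$ is $\lambda^2$ times a third central moment of the coordinates of $y$, so it is bounded by $8\lambda^2\|y\|_\infty^3$.

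Replace the $\zeta_i$ one at a time by independent $N(0,\Sigma)$ vectors, passing to the limit if $v$ has infinite support. The Taylor terms of order at most two have equal expectations. The sup norm of each Gaussian vector has third moment at most $C\log^{3/2}m$. Hence, for the best $\lambda$,
$$\big|\mathbb E[M\mid v]-\|v\|_2g(\Sigma)\big|\le\frac{2\log m}\lambda+C\lambda^2\|v\|_3^3\log^{3/2}m\le C'\|v\|_3\log^{7/6}m.$$
The right side has expectation at most $Cn^{-2/3}\log^{7/6}m\le C/\sqrt n$.

Changing $b_i$ changes $M$ by at most $v_i$, so the Efron–Stein inequality gives $\operatorname{Var}(M\mid v)\le\|v\|_2^2$. Finally,
$$\mathbb E\big|\|v\|_2-\bar v\big|\le(\operatorname{Var}\|v\|_2^2)^{1/2}/\bar v\le C/n,$$
and $g(\Sigma)\le\sqrt n$. Adding the three errors proves the claim. For $-\zeta_i$, replace $b_i$ by $\mathbf 1-b_i$. ∎

*Proof of Proposition 3.2.* We use the inequality of Chatterjee (2005):
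$$|g(\Sigma)-g(\Sigma')|\le2\big(\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|\,\log m\big)^{1/2}.$$
The covariance $\Sigma_P$ is entrywise within $3r$ of $\Sigma_0$. By Hoeffding's inequality and a union bound, the sample covariance $\hat\Sigma$ is entrywise within $Cr$ of $\Sigma_0$ with probability at least $0.99$. Since $r\log m\le C$, both $g(\Sigma_P)$ and $g(\hat\Sigma)$ are then within $C$ of $g$. The Gaussian maximum has variance at most $1/4$, so $|\hat q-g|\le C$.

Apply Lemma A.1 with $n$ equal weights. By Markov's inequality, $\sqrt n\max_j|(P_n-P)(A_j)|\le g+C$ with probability at least $0.9$. On these events, every candidate that passes the enlarged margin is feasible. Moreover, every candidate with $P(A_j)\ge\ell+(2g+C')/\sqrt n$ passes.

With equal widths, only the candidate of highest coverage needs to pass. Its empirical error is at most $C/\sqrt n$ with probability at least $0.99$. ∎

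### A.2 Proofs for Results in Section 4

*Proof of Theorem 4.1.* Fix a selection procedure with slack $\epsilon$ on $\mathcal N$, and set $\gamma=\varphi n$.

**The prior.** Draw the masses of the cells $B$ with $P_0(B)>0$ from the Dirichlet law with parameters $\gamma P_0(B)$. Within each cell, keep the conditional law of $P_0$. Call the resulting law $P$.

By Sethuraman's representation, the hit vector then has law $\sum_iV_i\delta_{b_i}$. Here the $b_i$ are i.i.d. hit vectors under $P_0$, and $V$ is an independent stick-breaking sequence. Generate the sample by drawing indices $i_1,\dots,i_n$ from $V$, and let $\hat V$ be their empirical distribution. Both weight vectors are independent of the $b_i$, and
$$(P-P_0)(A_j)=\sum_iV_i\zeta_{ij},\qquad(P_n-P_0)(A_j)=\sum_i\hat V_i\zeta_{ij}.$$

After $l$ draws, an index seen $k$ times is drawn next with probability $k/(\gamma+l)$. Computing the probabilities of $\{i_1=i_2\}$, $\{i_1=i_2=i_3\}$ and $\{i_1=i_2,\ i_3=i_4\}$ gives
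$$\mathbb E\|V\|_2^2=\frac1{\gamma+1},\qquad\mathbb E\|V\|_3^3=\frac2{(\gamma+1)(\gamma+2)},\qquad\mathbb E\|V\|_2^4=\frac{\gamma+6}{(\gamma+1)(\gamma+2)(\gamma+3)}.$$
In particular, $\operatorname{Var}\|V\|_2^2\le2/\gamma^3$.

Next, $n^2\|\hat V\|_2^2=n+\sum_{l\ne l'}1_{\{i_l=i_{l'}\}}$, so
$$\mathbb E\|\hat V\|_2^2=\frac{\gamma+n}{n(\gamma+1)}.$$
Two terms of this sum have covariance at most $2/\gamma^3$, $2/\gamma^2$ or $1/\gamma$ when they share zero, one or two positions, respectively. Hence $\operatorname{Var}\|\hat V\|_2^2\le C/n^3$. Counting triples gives $\mathbb E\|\hat V\|_3^3\le C/n^2$.

By Lemma A.1 and Markov's inequality, each of the following has probability at least $0.9$:
$$\max_j(P-P_0)(A_j)\ge\frac g{\sqrt{\gamma+1}}-\frac C{\sqrt n},\tag{A.1}$$
$$\max_j(P_n-P_0)(A_j)\le g\sqrt{\frac{\gamma+n}{n(\gamma+1)}}+\frac C{\sqrt n}.\tag{A.2}$$

The prior is concentrated on $\mathcal N$. Indeed, Hoeffding's maximal inequality, applied given $V$, yields
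$$\mathbb E\max_{i,j}|(P-P_0)(A_i\cap A_j)|\le\sqrt{\frac{\log(2m^2)}{2\gamma}}\le\frac r{100}.$$
Summing over cells gives $\mathbb E\sum_B(P(B)-P_0(B))^2\le1/\gamma$. Thus $P\in\mathcal N$ with probability at least $0.98$, and the procedure succeeds with probability at least $0.7$.

**The reduction.** Let $j(\ell)$ be the index returned at level $\ell$. Let $\hat\ell$ maximize $\ell-P_0(A_{j(\ell)})$ over levels without abstention, and put $\hat\jmath=j(\hat\ell)$. If there is no such level, put $\hat\jmath=1$.

The posterior is Dirichlet with parameters $\gamma P_0(B)+nP_n(B)$. Given the data, $(P-P_0)(A_j)$ therefore has mean $\frac n{\gamma+n}(P_n-P_0)(A_j)$ and variance at most $1/n$. The index $\hat\jmath$ depends only on the data and independent randomness. So, with probability at least $0.9$,
$$(P-P_0)(A_{\hat\jmath})\le\frac n{\gamma+n}\max_j(P_n-P_0)(A_j)+\frac C{\sqrt n}.\tag{A.3}$$

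There is consequently an outcome on which the procedure succeeds and (A.1)–(A.3) hold. Let $j^*$ attain the maximum in (A.1). If $P(A_{j^*})<\epsilon$, then (A.1) already proves the theorem. Otherwise let $\ell^*$ be the largest level not exceeding $P(A_{j^*})-\epsilon$. Optimality and Assumption 1 give $P_0(A_{j(\ell^*)})\le P_0(A_{j^*})$. Feasibility then gives
$$(P-P_0)(A_{\hat\jmath})\ge\hat\ell-P_0(A_{\hat\jmath})\ge\ell^*-P_0(A_{j^*})\ge(P-P_0)(A_{j^*})-\epsilon-\frac1n.\tag{A.4}$$
Combining (A.1)–(A.4),
$$\epsilon\ge\frac g{\sqrt{\gamma+1}}\Big(1-\sqrt{\frac n{\gamma+n}}\Big)-\frac C{\sqrt n}.$$
Since $1+\varphi=\varphi^2$, the bracket equals $1-\varphi^{-1}=\varphi^{-2}$. Replacing $\gamma+1$ by $\gamma$ changes the bound by $O(1/n)$. ∎

*Proof of Proposition 4.2.* Let $\alpha=1/2$. Under $P_0$, let $X$ be uniform on $d$ points and let $Y$ be independent and uniform on $[0,1]$. Take all $2^d$ signed candidates. By (3.2), $g=\sqrt{d/(2\pi)}$.

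Reserve $\lceil n/\sqrt d\rceil$ observations. From the rest, take an odd number $N\sim(1-2/\sqrt d)n/d$ of labels at each point. These are available with probability tending to one, uniformly on $\mathcal N$. Select the candidate formed by the majority votes.

Put $z_x=\sqrt N|\eta_x|$. The vote at $x$ is wrong with probability at most $e^{-z_x^2/2}$. By the Berry–Esseen theorem, this probability is also at most $\Phi(-z_x)+o(1)$, uniformly for bounded $z_x$. By (3.1), the coverage lost is $\sum_xp_x|\eta_x|1_{\{\text{wrong at }x\}}$. Its mean is at most $(\max_{z\ge0}z\Phi(-z)+o(1))/\sqrt N$, and its variance is at most $C/(dN)$. Here $\max_{z\ge0}z\Phi(-z)<0.17$.

The reserved data estimate the coverage of the selected candidate within $Cd^{1/4}/\sqrt n$, with probability at least $0.99$. Return it at all levels up to the resulting lower confidence bound. Chebyshev's inequality gives
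$$\limsup_n\sqrt n\,\epsilon_{\rm sel}\le0.17\sqrt d+Cd^{1/4}.$$
Since $0.17\sqrt{2\pi}<0.427$, the claim follows for large $d$. ∎

### A.3 Proofs for Results in Section 5

*Proof of Theorem 5.1.* Let $\rho(i,j)=P_0(A_i\triangle A_j)$, so that $\mathbb E(Z_i-Z_j)^2\le\rho(i,j)$. Set $J=\lceil\log_2\log m\rceil$. For $1\le l\le J$, let $e_l$ be the logarithm of the largest size of an index set whose pairwise distances lie in $(2^{-l},4\cdot2^{-l}]$. Put $\Delta=\max_l\sqrt{2^{-l}e_l}$.

Let $S_l$ be a maximal index set with pairwise distances above $2^{-l}$, so $|S_0|=1$. Attach each point of $S_l$ to a point of $S_{l-1}$ within distance $2^{1-l}$. Points attached to the same point are within $4\cdot2^{-l}$ of each other. Therefore
$$\log|S_l|\le e_1+\dots+e_l\le2^{l+1}\Delta^2.$$
Chaining along these attachments gives
$$g\le\sum_{l=1}^J\sqrt{2\cdot2^{1-l}\log|S_l|}+\sqrt{2\cdot2^{-J}\log m}\le3J\Delta+2.\tag{A.5}$$

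It now suffices to show that any attainable slack $\epsilon$ satisfies $\sqrt n\,\epsilon\ge a\Delta/12-1$. Let $l$ attain the maximum defining $\Delta$, let $S$ be the corresponding index set, and put $\delta=2^{-l}$. The claim is immediate if $e_l\le4$ or $\epsilon>a$, so assume neither holds.

For $j\in S$, define
$$\frac{dP_j}{dP_0}=1+\tau(1_{A_j}-W_j),\qquad\tau=\frac16\sqrt{\frac{e_l}{n\delta}}.$$
Since $e_l\le\log m$ and $\delta\ge1/(2\log m)$, we have $\tau\le\min\{r,1/2\}$. Hence $P_j\in\mathcal N$. The marginal of $X$ is the same under $P_j$ and $P_0$.

Bounding Kullback–Leibler divergence by $\chi^2$ gives $n\,\mathrm{KL}(P_i\|P_j)\le2n\tau^2\cdot4\delta\le e_l/4$. By Fano's inequality, no rule identifies a uniformly chosen $j\in S$ with probability above $1/2$.

Let $\hat A_\ell$ be the hit set returned at level $\ell$. The expected width of this output is at least $P_0(\hat A_\ell)$. Let $\hat A$ be the returned set that maximizes $\ell-P_0(\hat A_\ell)$. As in (A.4), success under $P_j$ implies
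$$\begin{aligned}\epsilon+1/n&\ge(P_j-P_0)(A_j)-(P_j-P_0)(\hat A)\\&=\tau\big[(1-W_j)P_0(A_j\setminus\hat A)+W_jP_0(\hat A\setminus A_j)\big]\ge a\tau P_0(\hat A\triangle A_j).\end{aligned}$$
If $\epsilon+1/n\le a\tau\delta/2$, the member of $S$ nearest to $\hat A$ would be $j$ with probability at least $3/4$. This is impossible. Thus $\epsilon+1/n>a\tau\delta/2=a\Delta/(12\sqrt n)$, and (A.5) completes the proof. ∎

*Proof of Lemma 5.3.* (a) The count $|R_k(u)|$ is binomial with mean $2^{k-i-1}d_k\ge d_k$. It differs from its mean by more than a factor of two with probability at most $2e^{-d_k/8}$. There are at most $e^{3d_k/128}$ nodes of depth $i<k$, so the total failure probability tends to zero as $T\to\infty$.

(b) Condition on the tree up to depth $k-1$, and suppose that (a) holds there. Then $|R_k(u)|\le2d_k$. A given pattern is missed by all children of $u$ with probability at most $\exp(-4^{d_k})$. There are at most $4^{d_k}e^{3d_k}$ choices of a node and a pattern, so the union bound tends to zero. Also, a given point misses a given sign at depth one with probability at most $(3/4)^{16^{d_1}}$, and there are $e^{O(T)}$ points.

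(c) Condition on the tree up to depth $i-1$, and suppose that (a) holds there. Fix $\sigma$ on $\mathcal X_k$ and a set $S$ of $N_k$ nodes of depth $i$. Put $Q=2^{k-i+1}d_k$, so that $\theta_{ik}^2=8Qd_i$.

The sum $\sum_{u\in S}\langle f_u,\sigma\rangle_k$ consists of at most $N_kQ$ independent centered terms in $[-1,1]$. By Hoeffding's inequality, it exceeds $N_k\theta_{ik}$ with probability at most $e^{-4d_iN_k}$. There are at most $2^{N_k}e^{3d_iN_k}$ choices of $(\sigma,S)$. Summing over these and over $i,k$ gives a probability tending to zero. The same argument applies to $h_u$. ∎

The next lemma compares a majority vote with any fixed sign. Its negative quadratic term is the source of the gain from splicing.

**Lemma A.2.** *Let $N$ be odd. There is $\kappa\ge c\sqrt N$ with the following property. If $\nu$ is the mean of the majority of $N$ independent signs of mean $\eta$, and $\mu=\kappa\eta$, then*
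$$1-|\nu|\le e^{-|\mu|}\qquad\text{and}\qquad\mu(t-\nu)\le t\nu-\nu^2/2\quad\text{for }t=\pm1.$$

*Proof.* Write $N=2l+1$ and set $\kappa=N\binom{2l}l4^{-l}\ge c\sqrt N$. The derivative $d\nu/d\eta$ is $N$ times the probability that $2l$ signs tie, which equals $\kappa(1-\eta^2)^l$. By symmetry assume $\eta\ge0$. Then $0\le\nu\le\mu$, and
$$1-\nu=\int_\mu^\kappa(1-z^2/\kappa^2)^l\,dz.$$
This tail integral of a log-concave function is log-concave in $\mu$. At zero it has value $1$ and derivative $-1$, so $1-\nu\le e^{-\mu}$.

For $\nu<1$ it follows that $\mu-\nu\le\sum_{j\ge2}\nu^j/j\le\nu^2/(2(1-\nu))$. Thus $(\mu-\nu)(1-\nu)\le\nu^2/2$, which also holds for $\nu=1$. Rearranging gives $t(\mu-\nu)\le\mu-\nu\le\mu\nu-\nu^2/2$, as required. ∎

*Proof of Theorem 5.2.* Take the largest $T$ for which the tree has at most $m$ leaves, and repeat a candidate to obtain exactly $m$. Then $T\asymp\log\log m$ and $\log m\ge d_T$. Under $P_0$, let $Y$ be uniform on $[0,1]$ and independent of $X$.

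**Step 1: the Gaussian maximum.** Given the normals in (3.2), construct a path from the root. At step $k$, use Lemma 5.3(b) to choose a child whose signs agree with those of $G_x$ on the open points of layer $k$.

The node reached before step $k$ depends only on earlier layers. Hence the points of layer $k$ that already have signs contribute zero in expectation. At least $d_k/2$ points of layer $k$ are open, and they contribute at least $\sqrt{\omega_k}(d_k/2)\sqrt{2/\pi}\ge H/3$. Summing over layers gives $g\ge c\sqrt\alpha\,T^{3/2}$.

**Step 2: validation.** By Lemma 5.3(c), the list always has at most $T^2N_T=e^{O(T)}$ members. Thus $\epsilon_1\le C\sqrt{T/n}$. Under any $P$, Hoeffding's inequality shows that all empirical coverages in Step 4 of the algorithm are accurate within $\epsilon_1$, with probability at least $0.99$. This proves feasibility. The outputs have width $1-\alpha$ and are splices by Lemma 5.3(b).

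Now fix $P$ with $|p_x-\omega_k|\le3r$ for all $k$ and all $x\in\mathcal X_k$. Every $P\in\mathcal N$ has this property, because $\{x\}\times[0,1]$ meets at most three cells and $dP/dP_0$ is constant on each. Let $t^*$ be a candidate of highest coverage under $P$, and let $u_0,\dots,u_T$ be its path. This path is not random.

It suffices to show that, with probability at least $0.9$, some listed $u$ satisfies
$$\mathrm{CR}(\hat t_u)\ge\mathrm{CR}(t^*)-C\sqrt{T/n}.\tag{A.6}$$
The algorithm then has slack $C\sqrt{T/n}+2\epsilon_1$.

**Step 3: concentration along the path.** Since $n\ge\log^7m$, we have $r\le100d_T^{-5/2}$ and $n\omega_k\ge d_T^5$. For large $T$, therefore, $p_x\in[\omega_k/2,3\omega_k/2]$. Chernoff's inequality and a union bound show that all points receive enough labels with probability at least $0.99$.

We may generate the labels from independent infinite i.i.d. sequences, one for each point, and define the votes from these sequences. Then all the $\sigma_x$ and $\sigma'_x$ are independent. Put $\nu_x=\mathbb E\sigma_x$, so that $\mathbb E\sigma_x\sigma'_x=\nu_x^2$.

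For $1\le i<k$, each of $\langle f_{u_i},\sigma\rangle_k$ and $\langle h_{u_i},\sigma\sigma'\rangle_k$ has variance at most $2^{k-i+1}d_k=\theta_{ik}^2/(8d_i)$. Since $2T\sum_i1/(8d_i)<0.01$, Chebyshev's inequality gives, with probability at least $0.99$,
$$|\langle f_{u_i},\sigma-\nu\rangle_k|\le\theta_{ik},\qquad|\langle h_{u_i},\sigma\sigma'-\nu^2\rangle_k|\le\theta_{ik}\qquad\text{for all }1\le i<k\le T.\tag{A.7}$$

Let $\kappa_k\ge c\sqrt{n\omega_k}$ be the constant of Lemma A.2 for $N=n_k$. The first inequality of that lemma gives $\eta_x^2\operatorname{Var}\sigma_x\le C/\kappa_k^2$. Hence $\sum_xp_x^2\eta_x^2\operatorname{Var}\sigma_x\le C/n$. Define $\hat t_{u_s}$ as in the algorithm, whether or not $u_s$ is listed. By (3.1), Chebyshev's inequality and a union bound, with probability at least $0.99$ we have, for all $0\le s\le T$,
$$\mathrm{CR}(t^*)-\mathrm{CR}(\hat t_{u_s})\le\frac12\sum_{k>s}\ \sum_{x\in R_k(u_s)}p_x\eta_x\big(t^*(x)-\nu_x\big)+C\sqrt{T/n}.\tag{A.8}$$
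We work on these three events. The rest of the proof is deterministic.

**Step 4: decay below the deepest listed node.** Let $s$ be the largest index such that $u_s$ is listed. Fix a layer $k>s$ and put $j=k-s$. For $s\le i<k$, define
$$E_i=\frac1{d_k}\sum_{x\in R_k(u_i)}\nu_x^2.$$
This is nonincreasing in $i$, because the open sets are nested.

For $s<i<k$ the node $u_i$ is not listed. So (A.7) implies
$$\frac1{d_k}\langle f_{u_i},\nu\rangle_k\le8\cdot8^{i-k},\qquad E_i\le\tfrac12E_{i-1}+8\cdot8^{i-k}.\tag{A.9}$$
Iterating the second inequality gives $E_i\le2^{s-i}E_s+9\cdot8^{i-k}$. Set $i_1=s+\lfloor j/2\rfloor$ and $i_2=s+\lfloor3j/4\rfloor$, so that $s\le i_1\le i_2<k$. Then
$$E_{i_2}\le E_{i_1}\le9\cdot2^{-j/2}(1+E_s).$$

Split $R_k(u_s)$ into the points that receive their sign by depth $i_2$ and those still open at $u_{i_2}$. Use the first inequality of (A.9) on the former. On the latter, use the Cauchy–Schwarz inequality and the bound $|R_k(u_{i_2})|\le2\cdot2^{j/4}d_k$ from Lemma 5.3(a). This gives
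$$\frac1{d_k}\sum_{x\in R_k(u_s)}t^*(x)\nu_x\le\sum_{i=s+1}^{i_2}8\cdot8^{i-k}+\sqrt{2\cdot2^{j/4}E_{i_2}}\le C2^{-j/8}\big(1+\sqrt{E_s}\big).$$
Since $b\sqrt E-E/2\le b^2/2$ for all $b,E\ge0$, we conclude that
$$\sum_{x\in R_k(u_s)}\big(t^*(x)\nu_x-\nu_x^2/2\big)\le Cd_k2^{-(k-s)/8}.\tag{A.10}$$

**Step 5: summing over layers.** By Lemma A.2, each summand of (A.8) is at most $(p_x/\kappa_k)\big(t^*(x)\nu_x-\nu_x^2/2\big)$. Replacing $p_x$ by $\omega_k$ changes this by at most $5r/\kappa_k$. By (A.10) and $\kappa_k\ge c\sqrt n\,H/d_k$, the double sum in (A.8) is at most
$$C\sum_{k>s}\frac{\omega_kd_k}{\kappa_k}2^{-(k-s)/8}+5r\sum_k\frac{N_k}{\kappa_k}\le\frac{CH}{\sqrt n}\sum_{j\ge1}2^{-j/8}+\frac{Cr\,2^Td_T^2}{\sqrt n}.$$
The first term is $O(\sqrt{T/n})$. The second is $O(1/\sqrt n)$, because $r\le100d_T^{-5/2}$ and $2^T\le d_T^{1/7}$. This proves (A.6) for $u=u_s$, and hence the theorem. ∎
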